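# Cooperative Multi-Agent Policy Gradients with Sample Complexity Independent of the Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of multi-agent policy gradient estimates grows with the number of agents $n$, and this is commonly taken to mean that larger teams need more experience. We prove that they do not. In every cooperative Markov game with $S$ states, horizon $H$, at most $A$ actions per agent and returns in $[0,1]$, a randomised natural policy gradient method reaches expected Nash gap $\varepsilon$ after $\tilde O(AS^4H^7/\varepsilon^3)$ episodes. The bound does not depend on $n$, even through a logarithm. The agents update simultaneously and see only the states, their own actions, the team reward and a public random seed. They use no critic, no baseline and no coverage assumption. For the sum of the $m$ largest individual gaps, the cost is multiplied by $\tilde O(m^2)$, and we show that the factor $Am^2$ is necessary. For smooth policy classes under partial observation, we obtain an $n$-independent guarantee of stationarity for all agents at once. The proofs treat the learning process as a Gibbs sampler and replace the variance of the gradient by a relative entropy that does not grow with the team.

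## 1 Introduction

Policy gradient methods estimate the gradient of the expected return from sampled episodes [2]. Their standard analysis requires a number of episodes proportional to the variance of the estimate. In cooperative multi-agent reinforcement learning, one reward has to guide $n$ agents that explore at the same time. Counterfactual baselines were designed for this difficulty [3]. Kuba et al. [1] bounded the excess variance of an agent's centralised estimator by a quantity linear in $n$, and derived the baseline of least variance.

Behind that analysis lies a more basic question: *does a larger team need more experience to learn?* The usual answer is that it does, because batches must grow to offset the variance [4]. The known sample bounds for Nash equilibria agree with this answer, since they grow at least linearly in $n$ (Section 2.3). Some growth may even seem inevitable. Estimating the advantages of all $n$ agents to a fixed accuracy already takes a number of episodes of order $\log n$.

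We show that the number of episodes needed to learn an approximate Nash equilibrium is bounded uniformly in $n$. Our contributions are the following.

1. We give an independent learning rule that reaches expected Nash gap $\varepsilon$ in any cooperative Markov game after $\tilde O(AS^4H^7/\varepsilon^3)$ episodes, for every $n$ (Theorem 1 and Corollary 1). In one-step games this is $\tilde O(A/\varepsilon^3)$, compared with $\tilde O(nA/\varepsilon^3)$ for the turn-taking method of [5].
2. We determine when the number of agents does matter. At fixed accuracy, controlling the sum of the $m$ largest gaps costs $\tilde\Theta(Am^2)$ episodes in one-step games, for every $1\le m\le n$ (Corollary 1 and Theorem 2).
3. We show that the total variance of our gradient estimate grows linearly in $n$ in every round (Proposition 1). This variance therefore does not determine the cost of learning.
4. We extend the method to smooth policy classes and partial observations. There, a number of episodes independent of $n$ makes every agent's gradient small (Theorem 3).

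Several ingredients come from earlier work. Sampling from a power of an objective by data augmentation is the method of [16, 17], and Markov chain Monte Carlo was applied to policy search in [18]. Refitting policies to rewarded behaviour underlies expectation-maximisation for one or several agents [19, 20] and learning automata with identical payoffs [21]. Converting entropy dissipation into a stationarity guarantee is an idea from non-log-concave sampling [22, 23]. Our integration by parts is the one behind the van Trees inequality [24]. Concave functions of visitation probabilities serve as objectives or regularisers in [25, 26], and stopping a deviation at a poorly explored state goes back to [27]. What we add is an entropy inequality that sums over agents without loss (Lemma 3), together with a way of extracting all agents' Nash gaps from it (Lemmas 4 and 5).

## 2 Preliminaries & Background

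Section 2.1 defines the learning problem, Section 2.2 fixes coordinates for the policy gradient, and Section 2.3 reviews the known guarantees.

### 2.1 Cooperative Markov Games

There are $n$ agents, $S$ states and $H$ steps. Agent $i$ has $A_i$ actions, where $2\le A_i\le A$. A *node* is a pair $z=(h,s)$ of a step and a state, and $Z=SH$ is the number of nodes. An episode starts from a fixed initial distribution. At node $z_h$ the agents choose a joint action $\mathbf a_h=(a_h^1,\dots,a_h^n)$. A common reward with mean $r(z_h,\mathbf a_h)$ and the next state are then drawn independently, from unknown laws that may depend arbitrarily on $(z_h,\mathbf a_h)$.

Rewards are nonnegative, and the return $R$ of an episode lies in $[0,1]$. Other bounded rewards are covered by shifting and rescaling. Discounted games are covered, with time-dependent policies, by truncating the horizon.

A joint policy $\pi=(\pi^1,\dots,\pi^n)$ is a product of Markov policies. A trajectory $\tau=(z_h,\mathbf a_h)_{h\le H}$ has probability
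$$
P_\pi(\tau)=c(\tau)\prod_{h=1}^H\prod_{i=1}^n\pi^i(a_h^i\mid z_h),\tag{1}
$$
where $c$ does not depend on $\pi$. We consider only trajectories with $c(\tau)>0$. Write
$$
\bar R(\tau)=\sum_h r(z_h,\mathbf a_h),\qquad J(\pi)=\mathbb E_\pi\bar R,\qquad d_z(\pi)=P_\pi(z\in\tau).
$$
The gap of agent $i$ is
$$
\mathrm{Gap}_i(\pi)=\sup_{\tilde\pi^i}J(\tilde\pi^i,\pi^{-i})-J(\pi).
$$
The supremum includes history-dependent policies and is attained by a Markov one. Let $\mathrm{Gap}^{(m)}(\pi)$ be the sum of the $m$ largest gaps. Thus $\pi$ is an $\varepsilon$-Nash equilibrium if $\mathrm{Gap}^{(1)}(\pi)\le\varepsilon$, and $\mathrm{Gap}^{(n)}$ is the total gap of the team.

During learning, each agent observes the states, its own actions and the rewards. The agents share a random seed and exchange no messages. The notation $\tilde O$ hides logarithms of the displayed parameters only.

### 2.2 Policy Gradients in Coordinates

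All policies generated below have full support almost surely. For such policies, $d_z>0$ exactly when $z$ is reachable. A *coordinate* is a triple $j=(i,z,b)$ of an agent, a reachable node $z=(h,s)$ and an action of that agent. Put $p_j=\pi^i(b\mid z)$ and $d_j=d_z$. Let $\pi[j]$ be $\pi$ modified so that agent $i$ always plays $b$ at $z$.

We write $\partial_j$ for the derivative with respect to $\theta_j=\log\frac{p_j}{1-p_j}$. The ratios between the other entries of $\pi^i(\cdot\mid z)$ are held fixed, as is the rest of $\pi$. Neither $d_j$ nor $\pi[j]$ depends on $\theta_j$. An episode visits each node at most once, so (1) gives
$$
\partial_jP_\pi=p_j\,(P_{\pi[j]}-P_\pi),\qquad
\partial_j\log P_\pi(\tau)=\mathbf 1\{z\in\tau\}\big(\mathbf 1\{a_h^i=b\}-p_j\big).\tag{2}
$$

### 2.3 Existing Guarantees

**Learning from samples.** The closest result is due to Song, Mei and Bai [5]. Their agents take turns learning best responses. With per-step rewards in $[0,1]$ and a potential of range $\Phi_{\max}$, they use $\tilde O(\Phi_{\max}H^3S\sum_iA_i/\varepsilon^3)$ episodes. Independent policy gradient methods have sample bounds that are polynomial in $n$, of order $\varepsilon^{-6}$ or $\varepsilon^{-5}$, and dependent on coverage constants [6, 7, 8]. Nash regret under bandit feedback is studied in [9, 10]. Xiong and Singh [11] obtain the rate $\varepsilon^{-11/4}$ under a suboptimality-gap assumption, again with polynomial dependence on $n$. Most of these works also treat potential games with private rewards, which we do not.

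**Exact gradients.** Entropy-regularised natural policy gradient has an $n$-independent iteration bound in one-step games with a bounded potential [12]. For Markov potential games, a dependence of $\sqrt n$ is known [13]. These results do not count the samples needed to evaluate the gradients.

**Other settings.** Logarithmic dependence on $n$ is known for correlated notions of equilibrium [5, 14], and for coarse approximations of Nash equilibria when every agent has little influence [15].

To our knowledge, no sample bound independent of $n$ was known for Nash equilibria of general cooperative games, even with one step and a centralised learner.

## 3 Analysis of a Policy Gradient Method for Teams of Any Size

We first describe the method, then bound its entropy dissipation, and then turn that bound into a guarantee on Nash gaps.

### 3.1 The Gibbs Policy Gradient

The agents keep a batch of episodes that favours high returns and rarely visited nodes. Each agent then draws a new policy close to its own behaviour in that batch.

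> **Algorithm 1** (Gibbs policy gradient, agent $i$). The inputs are integers $K,L,T$. Set $\delta=L/(4K)$.
>
> 1. At every node $z$, draw $\pi_0^i(\cdot\mid z)\sim\mathrm{Dirichlet}(1/A_i,\dots,1/A_i)$.
> 2. For $t=1,\dots,T$:
>    - Play $\pi^i_{t-1}$ repeatedly. After each episode, use the public seed to give it at most one label: label $0$ with probability $\frac{1+R}4$, and, for each node $z$, label $z$ with probability $\frac{\delta+\mathbf 1\{z\in\tau\}}{4H}$.
>    - Keep the first $K$ episodes with label $0$ and the first $L$ episodes with each label $z$. Stop playing once this batch $\mathcal D_t$ is complete.
>    - Let $N_{(i,z,b)}$ count the kept episodes in which agent $i$ played $b$ at $z$. At every node, draw $\pi_t^i(\cdot\mid z)\sim\mathrm{Dirichlet}\big((1/A_i+N_{(i,z,b)})_b\big)$.
> 3. Output $\hat\pi^i=\pi^i_{\hat t}$, where $\hat t$ is uniform on $\{1,\dots,T\}$ and is read from the public seed.

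Actions and Dirichlet draws use independent private randomness. For a threshold $\zeta\in(0,1)$ and a sufficiently large absolute constant $c_0$, we take
$$
\lambda=\log\frac{2AZ}{\zeta},\qquad L=\lceil c_0Z\lambda^2\rceil,\qquad K=\Big\lceil\frac{2LZ}{\zeta}\Big\rceil .\tag{3}
$$
The analysis also uses
$$
M=7HK,\qquad \eta=\frac{\zeta}{4AH^3K},\qquad \ell=16+16\log(1+1/\eta).\tag{4}
$$
None of these quantities involves $n$.

Call the $K+LZ$ places in a batch *slots*. For a slot $k$, let $f_k(\tau)$ be the probability that trajectory $\tau$ receives the label of that slot. Thus $f_k$ is either $(1+\bar R)/4$ or $(\delta+\mathbf 1\{z\in\tau\})/(4H)$. Put $J_k(\pi)=\mathbb E_\pi f_k$ and
$$
F(\pi)=\sum_k\log J_k(\pi)=K\log(1+J)+L\sum_z\log(\delta+d_z)+\text{const},
$$
$$
G_\pi(\tau)=\sum_k\frac{f_k(\tau)}{J_k(\pi)}=K\,\frac{1+\bar R(\tau)}{1+J}+L\sum_z\frac{\delta+\mathbf 1\{z\in\tau\}}{\delta+d_z}.\tag{5}
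$$
Here $F$ is the regularised objective, and $G_\pi$ is the return, with exploration bonuses, that appears in its policy gradient. Write $\operatorname{osc}F=\sup F-\inf F$. Appendix A checks that
$$
L\ge1296\,\ell^2Z,\qquad 0\le G_\pi\le M,\qquad \operatorname{osc}F\le2K\lambda,\tag{6}
$$
and that a round takes at most $64HK$ episodes in expectation.

To see the gradient step, let $N_z$ count the kept episodes that visit $z$, and put $\hat g_j=N_j-N_zp_j$, evaluated at $\pi_{t-1}$. By (2) and Remark 2, $\hat g_j$ is an unbiased estimate of $\partial_jF(\pi_{t-1})$. The mean of the Dirichlet draw is
$$
p_j+\frac{\hat g_j+(1/A_i-p_j)}{1+N_z}.
$$
A round is therefore a natural policy gradient step in the action probabilities, with a small pull towards the uniform policy and with injected noise.

### 3.2 An Entropy Bound in Place of a Variance Bound

The likelihood (1) factorises over agents. As a result, their separate updates together form an exact Gibbs sampler for the distribution proportional to $e^{F}\mu$, where $\mu$ is the law of $\pi_0$. We do not need this sampler to mix. We use only that its relative entropy starts below $\operatorname{osc}F$ and never increases.

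Let $\psi(x)=e^{-x}-1+x\ge0$, and let $\tau_{t,k}$ be the trajectory in slot $k$ of $\mathcal D_t$.

**Lemma 1** (Entropy dissipation). *There are numbers $\kappa_t\ge0$ with $\sum_{t\ge1}\kappa_t\le\operatorname{osc}F$ such that every bounded measurable function $\phi(\pi,\tau)$ satisfies*
$$
\mathbb E\Big[-\sum_k\phi(\pi_t,\tau_{t,k})+\mathbb E_{\pi_t}[G_{\pi_t}\phi]-M\,\mathbb E_{\pi_t}[\psi(\phi)]\Big]\le\kappa_t .
$$
*In the inner expectations, $\phi=\phi(\pi_t,\tau)$ for a fresh trajectory $\tau\sim P_{\pi_t}$.*

The proof is in Appendix B.1. Next, define
$$
y_{jk}=\frac{J_k(\pi[j])}{J_k(\pi)}-1,\qquad y_j=\sum_ky_{jk}=\mathbb E_{\pi[j]}G_\pi-\mathbb E_\pi G_\pi .
$$
By (2), $\partial_jF=p_jy_j$. The ratio $y_j/d_j$ is the advantage of action $b$ at $z$ for the return $G_\pi$, averaged over the other agents' actions. These advantages obey a bound for the whole team.

**Lemma 2.** *We have $|y_j|\le Md_j$ for every $j$. At every reachable node $z$,*
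$$
\sum_{j\text{ at }z}p_j\,(y_j/d_j)^2\le M^2/4 .
$$

This is Bessel's inequality, and it is closely related to the variance decomposition in [1, Lemma 2]. Appendix B.1 gives the short proof.

We now apply Lemma 1 to a weighted sum of scores. Call measurable weights $w_j(\pi)$ *admissible* if they satisfy three conditions:

- $0\le Hw_j\le1$ for every $j$;
- $H^2\sum_{j\text{ at }z}p_jw_j^2\le1$ at every node;
- each $w_j$ is Lipschitz in $\theta_j$, uniformly over the rest of $\pi$.

A weight may depend on the policies of all agents.

**Lemma 3.** *For admissible weights, with all quantities evaluated at $\pi_t$,*
$$
\mathbb E\sum_j\Big[\frac{w_j}{A}+\partial_jw_j+p_jw_j\big(y_j-1-2MHd_jw_j\big)\Big]\le\kappa_t .
$$

The proof is in Appendix B.2. The left side is a sum over all agents, while the right side has a total budget that is independent of $n$. There are no cross derivatives between agents. An agent whose weights vanish near the current policy contributes nothing, however noisy its update is.

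### 3.3 Learning Nash Equilibria

We use weights that vanish unless an advantage is large compared with the scale
$$
\sigma_j=\Big(1+\sum_ky_{jk}^2\Big)^{1/2}.
$$
Define the *significant advantage* of coordinate $j$ as
$$
e_j=\frac{y_j}{d_j}\,\mathbf 1\{y_j\ge\ell\sigma_j\}\ \ge0 .
$$

**Lemma 4.** *In every round $t\ge1$,*
$$
\mathbb E\sum_je_j(\pi_t)\le4AHM\kappa_t+\frac{\eta AHM^2}{32}.
$$

The proof, in Appendix B.3, turns the weights on exponentially, starting at scale $\eta$. The term $p_jw_jy_j$ then absorbs $\partial_jw_j$, up to a remainder that Lemma 2 controls for the whole team.

Advantages that are not significant are offset by the exploration bonuses in (5). This gives a deterministic bound on every agent's gap, proved in Appendix B.4.

**Lemma 5.** *For every policy $\pi$ with full support and every agent $i$,*
$$
\mathrm{Gap}_i(\pi)\le\zeta+\frac2K\sum_{z,b}e_{(i,z,b)}(\pi).
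$$

Together, these lemmas give our main result.

**Theorem 1.** *In every cooperative Markov game, with any number of agents, Algorithm 1 with parameters (3) satisfies, for every $T$,*
$$
\sum_{t=1}^T\mathbb E\sum_{i=1}^n\big(\mathrm{Gap}_i(\pi_t)-\zeta\big)_+\ \le\ \zeta T+112\,AH^2K\lambda .
$$

*Proof.* By Lemmas 4 and 5 and the definitions (4),
$$
\mathbb E\sum_i\big(\mathrm{Gap}_i(\pi_t)-\zeta\big)_+\le\frac2K\Big(4AHM\kappa_t+\frac{\eta AHM^2}{32}\Big)=56AH^2\kappa_t+\frac{49}{64}\zeta .
$$
Now sum over $t$ and use $\sum_t\kappa_t\le2K\lambda$. ∎

**Corollary 1.** *(a) Let $\varepsilon\in(0,1)$ and $1\le m\le n$. Take $\zeta=\varepsilon/(3m)$ and $T=\lceil336AH^2K\lambda/\varepsilon\rceil$. Then $\mathbb E\,\mathrm{Gap}^{(m)}(\hat\pi)\le\varepsilon$, and the expected number of episodes is*
$$
O\Big(\frac{m^2AS^4H^7}{\varepsilon^3}\log^5\frac{6mASH}{\varepsilon}\Big).
$$
*In particular, $\mathbb E\max_i\mathrm{Gap}_i(\hat\pi)\le\varepsilon$ is achieved with a number of episodes that does not depend on $n$.*

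*(b) Given $N$, there is a choice of $\zeta$ for which the policies played in the first $N$ episodes have expected cumulative gap $\mathrm{Gap}^{(1)}$ at most $\tilde O\big(H^3(AS^4)^{1/3}N^{2/3}\big)$.*

The proof is in Appendix B.5. The maximum over agents is inside the expectation. By Markov's inequality, the output for $m=1$ is a $10\varepsilon$-Nash equilibrium with probability at least $0.9$.

### 3.4 Variance *vs.* Sample Complexity

If each agent has an influence of order $1/n$ on the return, the largest gap is small automatically, and the total gap is the informative criterion. Corollary 1 covers this case with $m=n$. The next theorem shows that its dependence on $m$ and $A$ cannot be improved beyond logarithms, by baselines, critics or any other device.

**Theorem 2.** *Let $1\le m\le n$, $A\ge2$ and $0<\varepsilon\le1/16$. Suppose that a learner, possibly centralised, uses at most $N$ episodes in expectation and achieves $\mathbb E\,\mathrm{Gap}^{(m)}(\hat\pi)\le\varepsilon$ in every cooperative game with $S=H=1$, $n$ agents and $A$ actions each. Then*
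$$
N\ge\frac{Am^2}{3000\,\varepsilon^2}.
$$

The proof, in Appendix C.1, applies the bandit argument of [28] to each agent. At fixed accuracy, then, the cost is governed by the number of gaps being added up.

The variance of the gradient estimate behaves differently, as Appendix C.2 shows.

**Proposition 1.** *Let $S=H=1$. Then $\sum_j(\partial_jF)^2\le M^2/4$, while in every round of Algorithm 1,*
$$
\mathbb E\sum_j\operatorname{Var}(\hat g_j\mid\pi_{t-1})\ge L\Big(\frac n4-\sqrt{n\operatorname{osc}F}\Big).
$$

The ratio of noise to signal in the team's gradient thus grows at least linearly in $n$, and the guarantee of Theorem 1 stays the same.

### 3.5 Smooth Policies and Partial Observations

Lemma 1 uses only the form of the likelihood, so it also applies beyond tabular policies. Let agent $i$ act according to $\pi^i_{\theta^i}(\cdot\mid o^i_h)$, where $o_h^i$ is any function of the history preceding the joint action at step $h$. Observation noise can be included in the state. The agents still observe the return, but they need not observe the states.

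**Assumption 1.** *Each $\theta^i$ ranges over a Euclidean space of dimension at most $D$. Each function $\theta^i\mapsto\log\pi^i_{\theta^i}(a\mid o)$ is twice continuously differentiable. For some $B\ge1$, its gradient has norm at most $B$ and its Hessian has operator norm at most $B^2$.*

Run Algorithm 1 with label $0$ only. Agent $i$ starts from the density $\mu^i(\theta^i)\propto\exp\big(-\sqrt{1+\|\theta^i\|^2}\big)$. In each round it draws its new parameter from the density proportional to
$$
\mu^i(\theta^i)\prod_{k\le K}\prod_{h\le H}\pi^i_{\theta^i}\big(a^i_{k,h}\mid o^i_{k,h}\big),
$$
which involves only its own part of the batch.

**Theorem 3.** *Under Assumption 1, for every $\varepsilon\in(0,1)$ there are $K$ and $T$ such that the output satisfies*
$$
\mathbb E\max_i\|\nabla_{\theta^i}J\|^2\le2\varepsilon^2
$$
*after an expected $O\big(DH^2B^4\varepsilon^{-4}\log^2(2HB/\varepsilon)\big)$ episodes, for any number of agents and states.*

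The proof is in Appendix D. This is a statement about samples. The local draws use no episodes, but they may be computationally expensive.

## 4 Conclusion

A team with a common bounded return can learn an approximate Nash equilibrium from a number of episodes that does not depend on its size. The gradient noise produced by many agents is real, but it need not be averaged away. Controlling the sum of $m$ gaps costs a factor of order $m^2$, and this factor is unavoidable.

We do not claim that the powers of $S$, $H$ and $1/\varepsilon$ are optimal, and the first two are larger than those in [5]. Our guarantees hold in expectation, so the dependence on a failure probability is polynomial. It remains open whether the public seed can be removed, and whether Theorem 1 extends to potential games with private rewards.

## A Preliminary Remarks

**Remark 1.** *The labelling rule is well defined, and (6) holds if $c_0$ is large enough.*

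*Proof.* From (3) we have $\lambda\ge\log4>1$ and
$$
2LZ\le K\le3LZ/\zeta\le6c_0Z^2\lambda^2/\zeta .
$$
In particular $S\delta\le1$. The label probabilities therefore sum to at most $\frac12+\frac{S\delta+1}4\le1$.

The upper bound on $K$ gives $\ell\le C\lambda(1+\log c_0)$ for an absolute constant $C$. Choosing $c_0\ge1296C^2(1+\log c_0)^2$ gives $L\ge1296\ell^2Z$.

A trajectory visits $H$ nodes, so
$$
G_\pi\le2K+LZ+LH/\delta\le3K+4HK\le M .
$$
Finally, $1/\delta\le12Z/\zeta$, so $\log(1+1/\delta)\le2\lambda$. Hence
$$
\operatorname{osc}F\le K\log2+LZ\log(1+1/\delta)\le2K\lambda .\qquad∎
$$

**Remark 2.** *If a round plays $\pi$, its batch $\mathcal D=(\tau_k)_k$ has law*
$$
Q_\pi(\mathcal D)=\prod_k\frac{P_\pi(\tau_k)f_k(\tau_k)}{J_k(\pi)},
$$
*and its expected length is at most $64HK$ episodes.*

*Proof.* Extend the round to an infinite i.i.d. sequence of labelled episodes. Given all the labels, the trajectories are independent, and one carrying the label of slot $k$ has law $P_\pi f_k/J_k$. Which episodes are kept depends only on the labels. This proves the first claim.

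Each node label has probability at least $\delta/(4H)=L/(16HK)$, and label $0$ has probability at least $1/4$. In a block of $32HK$ episodes, their expected counts are at least $2L$ and $8K$. A binomial variable with mean $x$ falls below $x/2$ with probability at most $e^{-x/8}$. So a block fails to fill the batch on its own with probability at most $Ze^{-L/4}+e^{-K}\le1/2$. The expected number of blocks is at most two. ∎

## B Proofs of the Results on Nash Equilibria

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\mu$ be the law of $\pi_0$. Define a probability measure on pairs of a policy and a batch by
$$
\nu(d\pi,\mathcal D)\ \propto\ \mu(d\pi)\prod_kP_\pi(\tau_k)f_k(\tau_k).
$$
Its policy marginal $\nu_1$ is proportional to $e^F\mu$, and its conditional law of $\mathcal D$ given $\pi$ is $Q_\pi$. The factors $c(\tau_k)f_k(\tau_k)$ do not depend on $\pi$. By (1), its conditional law of $\pi$ given $\mathcal D$ is therefore the product of the agents' posteriors, which is the law that the algorithm samples.

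Let $\nu_2$ be the batch marginal of $\nu$. Let $\rho_t$ be the law of $\pi_t$, and put
$$
\kappa_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathcal D_t\mid\pi_t)\,\big\|\,Q_{\pi_t}\big).
$$
Apply the chain rule to $\mathrm{KL}(\mathrm{Law}(\pi_t,\mathcal D_t)\|\nu)$ in both orders, and then apply data processing to the kernel $Q$. This gives
$$
\mathrm{KL}(\rho_t\|\nu_1)+\kappa_t=\mathrm{KL}\big(\mathrm{Law}(\mathcal D_t)\,\|\,\nu_2\big)\le\mathrm{KL}(\rho_{t-1}\|\nu_1).\tag{7}
$$
Moreover, $\mathrm{KL}(\rho_0\|\nu_1)=\log\mathbb E_\mu e^F-\mathbb E_\mu F\le\operatorname{osc}F$. Summing (7) gives $\sum_t\kappa_t\le\operatorname{osc}F$.

Now condition on $\pi_t$ and use the variational inequality $\mathbb E_PX\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^X$. It yields
$$
\mathbb E\Big[-\sum_k\phi(\pi_t,\tau_{t,k})\Big]\le\kappa_t+\mathbb E\sum_k\log\mathbb E_{\pi_t}\Big[\frac{f_k}{J_k}e^{-\phi}\Big].
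$$
For any $\pi$, the inequality $\log x\le x-1$ gives
$$
\sum_k\log\mathbb E_\pi\Big[\frac{f_k}{J_k}e^{-\phi}\Big]\le\mathbb E_\pi\big[G_\pi(e^{-\phi}-1)\big]\le-\mathbb E_\pi[G_\pi\phi]+M\,\mathbb E_\pi\psi(\phi).
$$
The last step uses $\psi\ge0$ and $G_\pi\le M$. Combining the two displays proves the lemma. ∎

*Proof of Lemma 2.* Let $j=(i,z,b)$ with $z=(h,s)$. The laws $P_{\pi[j]}$ and $P_\pi$ agree on trajectories that avoid $z$. Conditioned on visiting $z$, the first equals $P_\pi(\cdot\mid z\in\tau,\,a^i_h=b)$. Hence
$$
y_j/d_j=\mathbb E_\pi[G_\pi\mid z\in\tau,\,a_h^i=b]-\mathbb E_\pi[G_\pi\mid z\in\tau],\tag{8}
$$
which proves $|y_j|\le Md_j$.

Condition on $z\in\tau$ and put $X_i=y_{(i,z,a_h^i)}/d_z$. These variables are independent and centred, and (8) gives $\operatorname{Cov}(G_\pi,X_i)=\mathbb EX_i^2$. Therefore
$$
0\le\operatorname{Var}\Big(G_\pi-\sum_iX_i\Big)=\operatorname{Var}(G_\pi)-\sum_i\mathbb EX_i^2 .
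$$
A variable with values in $[0,M]$ has variance at most $M^2/4$. ∎

### B.2 Proof of Lemma 3

We apply Lemma 1 to $\phi(\pi,\tau)=\sum_jw_j(\pi)\,\partial_j\log P_\pi(\tau)$ and treat its three terms in turn.

**The batch term.** By (2),
$$
\sum_k\phi(\pi_t,\tau_{t,k})=\sum_jw_j(N_j-N_zp_j).
$$
Fix $j=(i,z,b)$. Condition on $\mathcal D_t$ and on everything in $\pi_t$ that $\partial_j$ holds fixed. One entry of a Dirichlet vector is independent of the ratios between the others. So $p_j$ has law $\mathrm{Beta}(a,a')$, with $a=1/A_i+N_j$ and $a'=1+N_z-a>0$.

The density of $\theta_j$ is thus proportional to $p_j^a(1-p_j)^{a'}$. It vanishes at $\pm\infty$, and its logarithmic derivative is $a-(1+N_z)p_j$. Since $w_j$ is bounded and Lipschitz, integration by parts gives
$$
\mathbb E\big[\partial_jw_j+w_j\big(1/A_i+N_j-(1+N_z)p_j\big)\big]=0 .
$$
Summing over $j$ and using $w_j\ge0$, we get
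$$
\mathbb E\Big[-\sum_k\phi(\pi_t,\tau_{t,k})\Big]\ge\mathbb E\sum_j\big[\partial_jw_j+w_j/A-p_jw_j\big].\tag{9}
$$

**The linear term.** By (2),
$$
\mathbb E_\pi[G_\pi\phi]=\sum_jp_jw_jy_j .\tag{10}
$$

**The convex term.** We can write $\phi=\sum_h\phi_{z_h}(\mathbf a_h)$, where
$$
\phi_z(\mathbf a)=\sum_i\xi_i,\qquad \xi_i=w_{(i,z,a^i)}-\sum_bp_{(i,z,b)}w_{(i,z,b)} .
$$
Under $\mathbf a\sim\pi(\cdot\mid z)$, the $\xi_i$ are independent and centred, and $|H\xi_i|\le1$. Their variances sum to at most $v_z=\sum_{j\text{ at }z}p_jw_j^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $H^2v_z\le1$, we have
$$
\mathbb E\,\psi(H\phi_z)=\prod_i\mathbb Ee^{-H\xi_i}-1\le e^{H^2v_z}-1\le2H^2v_z .
$$
By convexity, $\psi(\phi)\le\frac1H\sum_h\psi\big(H\phi_{z_h}(\mathbf a_h)\big)$. Hence
$$
\mathbb E_\pi\psi(\phi)\le2H\sum_zd_zv_z=2H\sum_jd_jp_jw_j^2 .\tag{11}
$$
Substituting (9), (10) and (11) into Lemma 1 completes the proof. ∎

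### B.3 Proof of Lemma 4

Define the cutoff
$$
\chi(u)=\min\Big\{1,\ \eta\big(e^{(u-16)/16}-1\big)_+\Big\}.
$$
It is Lipschitz, equals $0$ for $u\le16$, and equals $1$ for $u\ge\ell$. Its right derivative satisfies
$$
0\le\chi'\le(\chi+\eta)/16 .\tag{12}
$$
We use the weights
$$
w_j=\frac{y_j\,\chi(u_j)}{4MHd_j},\qquad u_j=\frac{y_j}{\sigma_j}.
$$

**Derivatives.** By (2), $\partial_jJ_k=p_jy_{jk}J_k$. Since $\pi[j]$ does not depend on $\theta_j$, it follows that $\partial_jy_{jk}=-p_jy_{jk}(1+y_{jk})$. Put $q_j=\sum_ky_{jk}^2$. As $1+y_{jk}\ge0$,
$$
\partial_jy_j=-p_j(y_j+q_j),\qquad
\partial_j\sigma_j=-\frac{p_j}{\sigma_j}\sum_ky_{jk}^2(1+y_{jk})\le0 .\tag{13}
$$

**Admissibility.** Lemma 2 gives $0\le Hw_j\le1/4$ and $H^2\sum_{j\text{ at }z}p_jw_j^2\le1/64$. Passing from $\pi$ to $\pi[j]$ changes $J$ and each visitation probability by at most $d_j$, so $|y_{jk}|\le d_j/\delta$. By (13) and $\sigma_j\ge1$, the quantities $y_j/d_j$, $\partial_jy_j/d_j$ and $\partial_ju_j$ are bounded uniformly in $\pi$. Hence $w_j$ is uniformly Lipschitz in $\theta_j$.

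**A bound for one coordinate.** Let $\Gamma_j$ be the summand in Lemma 3. We claim that, for almost every $\theta_j$,
$$
\Gamma_j\ge\frac{w_j}A-\frac{\eta}{32MH}\cdot\frac{p_jy_j^2}{d_j}.\tag{14}
$$
We drop the index $j$. If $u<16$, then $w$ vanishes in a neighbourhood and (14) is clear. Suppose that $u\ge16$. Then $y=u\sigma\ge u$ and $q\le\sigma^2=y^2/u^2$, so $y+q\le2y^2/u$. By (13), we also have $\partial u\ge(\partial y)/\sigma$. Using (12),
$$
\partial(y\chi)\ge-p(y+q)(\chi+u\chi')\ge-2py^2\Big(\frac\chi u+\chi'\Big)\ge-py^2\Big(\frac\chi4+\frac\eta8\Big).
$$
On the other hand, $1\le y/16$ and $2MHdw\le y/2$, so
$$
py\chi\,(y-1-2MHdw)\ge\tfrac7{16}\,py^2\chi .
$$
Adding these two inequalities and dividing by $4MHd$ proves (14).

**Summation.** We have $w_j\ge e_j/(4MH)$. Lemma 2 and $\sum_zd_z=H$ give $\sum_jp_jy_j^2/d_j\le HM^2/4$. Since each $\theta_j$ has a conditional density, (14) holds almost surely at $\pi_t$. Lemma 3 now yields
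$$
\frac1{4AMH}\,\mathbb E\sum_je_j\le\kappa_t+\frac{\eta}{32MH}\cdot\frac{HM^2}4,
$$
which is the claim. ∎

### B.4 Proof of Lemma 5

**Step 1: advantages that are not significant.** Fix $j=(i,z,b)$, with $z$ at step $h$. Let $P_j(x)$ be the probability under $\pi[j]$ that the next node is $x$, given a visit to $z$. Put
$$
\beta_j=\sum_x\frac{P_j(x)}{\delta+d_x},
$$
with $\beta_j=0$ if $h=H$. We show that
$$
\frac{y_j}{d_z}\le e_j+\frac L6\Big(\frac1{d_z}+\beta_j\Big).\tag{15}
$$

Consider a slot $k$ with node label $z'$. We always have $y_{jk}\ge-1$, and $y_{jk}=0$ unless $z'$ is at a step later than $h$. In that case, let $P(z'\mid x)$ be the probability under $\pi$ of visiting $z'$ given a visit to the node $x$ at step $h+1$. Then $\delta+d_{z'}\ge(\delta+d_x)P(z'\mid x)$, so
$$
y_{jk}=\frac{d_{z'}(\pi[j])-d_{z'}}{\delta+d_{z'}}\le d_z\sum_xP_j(x)\frac{P(z'\mid x)}{\delta+d_{z'}}\le d_z\beta_j .
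$$
All $LZ$ slots with node labels therefore have $|y_{jk}|\le U$, where $U=1+d_z\beta_j$.

The $K$ slots with label $0$ share one value $y_{j0}$, and $K|y_{j0}|\le|y_j|+LZU$. Since $K\ge LZ$,
$$
\sigma_j\le1+\sqrt K\,|y_{j0}|+\sqrt{LZ}\,U\le\frac{|y_j|}{\sqrt K}+3\sqrt{LZ}\,U .
$$
Inequality (15) is immediate unless $0\le y_j<\ell\sigma_j$. In that case we use (6), which gives $\ell/\sqrt K\le1/2$ and $\ell\sqrt{LZ}\le L/36$. It follows that $y_j\le6\ell\sqrt{LZ}\,U\le LU/6$, which proves (15).

**Step 2: a stopped best response.** Fix agent $i$. Let $h^*$ be the first step at which $d_{z_h}(\pi)<\delta$, and put $h^*=H+1$ if there is no such step. Define $\tilde\pi$ by letting agent $i$ follow a best response to $\pi^{-i}$ before step $h^*$, and follow $\pi^i$ from step $h^*$ on. The other agents follow $\pi^{-i}$ throughout. Below, $d_z$ and $J$ without an argument refer to $\pi$. Put
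$$
W=\mathbb E_{\tilde\pi}\sum_h\frac1{\delta+d_{z_h}} .
$$
Couple $\tilde\pi$ with the unstopped best response until step $h^*$. Returns lie in $[0,1]$, and the term of $W$ at step $h^*\le H$ is at least $1/(2\delta)$. Therefore
$$
\mathrm{Gap}_i(\pi)\le J(\tilde\pi)-J+P_{\tilde\pi}(h^*\le H)\le J(\tilde\pi)-J+2\delta W .\tag{16}
$$

**Step 3: comparing returns with bonuses.** Up to an additive constant, $G_\pi$ is the sum along the trajectory of the rewards
$$
\frac K{1+J}\,r(z,\mathbf a)+\frac L{\delta+d_z}.
$$
By (8), $y_{(i,z,b)}/d_z$ is the advantage function of $\pi^i$ for these rewards, in the decision process that agent $i$ faces against $\pi^{-i}$. Telescoping its value function gives the performance difference identity [29]:
$$
\mathbb E_{\tilde\pi}G_\pi-\mathbb E_\pi G_\pi=\mathbb E_{\tilde\pi}\sum_h\frac{y_{(i,z_h,a^i_h)}}{d_{z_h}} .
$$
The terms with $h\ge h^*$ have conditional mean zero. To the other terms we apply (15). For them, $1/d_{z_h}\le2/(\delta+d_{z_h})$, and $\beta_{(i,z_h,a_h^i)}$ is the conditional mean of the next term of $W$. Each node is visited at most once, so
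$$
\mathbb E_{\tilde\pi}G_\pi-\mathbb E_\pi G_\pi\le\sum_{z,b}e_{(i,z,b)}+\frac L2W .
$$
On the other hand, (5) and $\sum_zd_z/(\delta+d_z)\le Z$ give
$$
\mathbb E_{\tilde\pi}G_\pi-\mathbb E_\pi G_\pi\ge\frac K{1+J}\big(J(\tilde\pi)-J\big)+LW-LZ .
$$
Combining these two bounds with (16), and using $2K\delta=L/2$, we obtain
$$
\frac K{1+J}\,\mathrm{Gap}_i(\pi)\le\frac K{1+J}\big(J(\tilde\pi)-J\big)+\frac L2W\le LZ+\sum_{z,b}e_{(i,z,b)} .
$$
The lemma follows from $1+J\le2$ and $2LZ/K\le\zeta$. ∎

### B.5 Proof of Corollary 1

(a) Every policy satisfies $\mathrm{Gap}^{(m)}\le m\zeta+\sum_i(\mathrm{Gap}_i-\zeta)_+$. By Theorem 1,
$$
\mathbb E\,\mathrm{Gap}^{(m)}(\hat\pi)\le m\zeta+\zeta+\varepsilon/3\le\varepsilon .
$$
By Remark 2, the expected number of episodes is at most $64HKT=O(AH^3K^2\lambda/\varepsilon)$. Substituting $K=O(mZ^2\lambda^2/\varepsilon)$ gives the stated bound.

(b) Run rounds until $N$ episodes have been played. Each round lasts at least $K$ episodes, so only $\pi_0,\dots,\pi_{\lfloor N/K\rfloor}$ can be played. Given its policy, each round has expected length at most $64HK$. By Theorem 1, the expected cumulative gap is at most
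$$
\zeta N+64HK\Big(1+\frac{\zeta N}K+112AH^2K\lambda\Big)=O\Big(H\zeta N+\frac{AS^4H^7\lambda^5}{\zeta^2}\Big).
$$
Take $\zeta=(AS^4H^6/N)^{1/3}$. If this value is at least $1$, the claim follows from the trivial bound $N$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 2

Let the actions be $1,\dots,A$, and put $\Delta=8\varepsilon/m$. For $\mathbf b\in\{0,\dots,A\}^m$, consider the game with Bernoulli rewards of mean
$$
\frac14+\Delta\sum_{i\le m}\mathbf 1\{a^i=b^i\}\in\Big[\frac14,\frac34\Big].
$$
If $i\le m$ and $b^i\ne0$, then $\mathrm{Gap}_i(\pi)=\Delta\big(1-\pi^i(b^i)\big)$.

Fix $i\le m$ and all other entries of $\mathbf b$. Let $\mathbb P_b$ be the law of the learner's history and output when $b^i=b$. Let $T_b$ count the episodes in which agent $i$ plays $b$. Two Bernoulli laws whose means lie in $[1/4,3/4]$ and differ by $\Delta$ have relative entropy at most $16\Delta^2/3$. The chain rule, with Wald's identity for the stopping time, gives
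$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le\tfrac{16}3\Delta^2\,\mathbb E_0T_b .
$$
Since $\sum_b\mathbb E_0T_b\le N$, the inequalities of Pinsker and Jensen give
$$
\frac1A\sum_{b=1}^A\mathbb E_b\,\hat\pi^i(b)\le\frac1A+\sqrt{\frac{8\Delta^2N}{3A}} .
$$
If $N<Am^2/(3000\varepsilon^2)$, the right side is at most $3/4$. Averaging over $\mathbf b\in\{1,\dots,A\}^m$ and summing over $i\le m$ then gives $\mathbb E\,\mathrm{Gap}^{(m)}(\hat\pi)\ge m\Delta/4=2\varepsilon$. This contradicts the assumed guarantee. ∎

### C.2 Proof of Proposition 1

The first claim follows from $\partial_jF=p_jy_j$ and Lemma 2.

There is only one node, and its label has constant probability. By Remark 2, the slots are independent, and $L$ of them have law $P_{\pi_{t-1}}$. Hence
$$
\sum_j\operatorname{Var}(\hat g_j\mid\pi_{t-1})\ge L\sum_i\big(1-\|\pi^i_{t-1}\|_2^2\big).
$$
Each summand lies in $[0,1]$. Under $\mu$, it has mean $(1-1/A_i)/2\ge1/4$.

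By (7) and $\log(d\nu_1/d\mu)\le\operatorname{osc}F$, we have $\mathrm{KL}(\rho_{t-1}\|\mu)\le2\operatorname{osc}F$. Since $\mu$ is a product over agents, the relative entropies of the $n$ marginals sum to at most $2\operatorname{osc}F$. By the inequalities of Pinsker and Cauchy–Schwarz, their total variation distances sum to at most $\sqrt{n\operatorname{osc}F}$. The second claim follows. ∎

## D Proof of Theorem 3

Put $\beta=HB^2$ and $\eta=\varepsilon^2/\beta$. Define $\ell$ and $\chi$ from this $\eta$ as in (4) and Appendix B.3. Take
$$
K=\Big\lceil\frac{2\beta D\ell^2}{\varepsilon^2}\Big\rceil,\qquad T=\Big\lceil\frac{64\beta}{\varepsilon^2}\Big\rceil,\qquad s=\sqrt{\frac{2\beta D}K}\le\frac\varepsilon\ell .
$$
Label $0$ has probability at least $1/4$, so the expected number of episodes is at most $4KT$, which has the stated order.

The trajectory likelihood still factorises over agents. The proof of Lemma 1 therefore applies with the parameter $\theta$ in place of $\pi$. It now has $G_\pi=K(1+\bar R)/(1+J)$, $M=2K$ and $\sum_t\kappa_t\le K\log2$.

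**Bounds on scores.** Let $Y_i=\sum_h\nabla\log\pi^i_{\theta^i}(a^i_h\mid o_h^i)$ and $g_i=\nabla_{\theta^i}J$. For a fixed vector $v=(v_i)_i$, put $\phi_v=\sum_i\langle v_i,Y_i\rangle$. Order its terms by step and then by agent. They are martingale differences, and those of agent $i$ are bounded by $B\|v_i\|$. Orthogonality and Hoeffding's lemma give
$$
\mathbb E_\pi\phi_v^2\le\beta\|v\|^2,\qquad \mathbb E_\pi e^{-\phi_v}\le e^{\beta\|v\|^2/2}.\tag{17}
$$
Since $\langle v,\nabla J\rangle=\mathbb E_\pi[(\bar R-\frac12)\phi_v]$, it follows that $\sum_i\|g_i\|^2\le\beta/4$. Likewise, $\nabla^2_{\theta^i}J=\mathbb E_\pi[\bar R\,(Y_iY_i^\top+\nabla Y_i)]$ has operator norm at most $2\beta$.

**The test function.** Put $u_i=\|g_i\|/s$ and $v_i=\chi(u_i)g_i/(8\beta)$. We apply Lemma 1 to $\phi=\phi_{v(\theta)}$. Since $\beta\|v\|^2\le1/256$, (17) gives $\mathbb E_\pi\psi(\phi)\le\beta\|v\|^2$. Also, $\mathbb E_\pi[G_\pi\phi]=\frac K{1+J}\langle v,\nabla J\rangle$. Therefore
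$$
\mathbb E_\pi[G_\pi\phi]-2K\,\mathbb E_\pi\psi(\phi)\ge\frac1{8\beta}\sum_i\frac K4\,\chi(u_i)\|g_i\|^2 .
$$

The field $v_i$ is bounded and Lipschitz in $\theta^i$, and agent $i$'s posterior log-density has a bounded gradient. Integration by parts under the posterior gives
$$
\mathbb E\Big[-\sum_k\phi(\theta_t,\tau_{t,k})\Big]=\mathbb E\sum_i\big[\operatorname{div}_{\theta^i}v_i+\langle v_i,\nabla\log\mu^i\rangle\big].
$$
The Hessian bound and $\|\nabla\log\mu^i\|\le1$ show that, almost everywhere,
$$
8\beta\big[\operatorname{div}_{\theta^i}v_i+\langle v_i,\nabla\log\mu^i\rangle\big]\ge-2\beta(D\chi+u_i\chi')-su_i\chi\ge-Ks^2(\chi+u_i\chi'+u_i\chi).
$$
Here $\chi$ and $\chi'$ are evaluated at $u_i$, and we used $Ks^2=2\beta D$ and $s\le1\le Ks^2$.

**Summation.** The last expression vanishes for $u_i<16$. For $u_i\ge16$, (12) gives
$$
\chi+u_i\chi'+u_i\chi\le u_i^2\Big(\frac\chi8+\frac\eta{256}\Big).
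$$
Since $s^2u_i^2=\|g_i\|^2$, Lemma 1 yields
$$
\frac K{8\beta}\,\mathbb E\sum_i\|g_i\|^2\Big(\frac{\chi(u_i)}8-\frac\eta{256}\Big)\le\kappa_t .
$$
We have $\chi(u_i)=1$ whenever $\|g_i\|\ge\varepsilon$. Averaging over $t\le T$ and using $\sum_i\|g_i\|^2\le\beta/4$, we find that the output satisfies
$$
\mathbb E\sum_i\|g_i\|^2\,\mathbf 1\{\|g_i\|\ge\varepsilon\}\le\frac{64\beta\log2}T+\frac{\eta\beta}{128}\le\varepsilon^2 .
$$
Finally, $\max_i\|g_i\|^2$ exceeds the sum on the left by at most $\varepsilon^2$. This proves the theorem. ∎
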